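# Instance-Optimal Testable and Actionable Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A calibration measure is *actionable* if a small value guarantees small swap regret to every decision maker, and *testable* if its value can be read off a finite sample. Bairaktari, Hu, Nguyen and Ullman showed that every actionable measure reports error $\Omega(T^{-1/2})$ on $T$ samples from some calibrated predictor, and that their measure SCDL nearly attains this rate. Their hard predictor is constant. We ask how small the error can be for a *given* predictor, and whether one measure is best for all predictors at once.

For every calibrated predictor whose predictions have a bounded density, we prove that the optimal error is $\Theta(T^{-4/7})$. Reaching it requires rounding that depends on the decision task: all task-independent schemes, including SCDL, have error $\Omega(T^{-1/2})$. For general predictors we give an explicit rate, between $T^{-2/3}$ and $T^{-1/2}$, that is optimal up to logarithms when regret is charged to the actions actually taken. A single measure, the *Harmonic Calibration Decision Loss* (HCDL), attains all these rates. It never exceeds SCDL, is continuous and consistent, and has estimation error $O(T^{-1/2})$ on every distribution, with no logarithmic factor.

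## 1 Introduction

Imagine two weather forecasters. One announces a 50% chance of rain every day. The other issues finely graded probabilities and almost never repeats a number. Both are calibrated, but after a year neither record looks perfectly calibrated, because rain is random. An auditor who promises users that acting on the forecasts caused little regret must therefore report a positive error for both. Must the two errors be of the same order?

The first forecaster puts all of the sampling noise in one place, where one decision threshold can exploit it. The second spreads the noise out, but lets a user divide the record into many small groups. We determine how these two effects balance.

### 1.1 A testable and actionable measure: SCDL

Let $\mathcal D$ be a distribution of prediction-outcome pairs $(p,y)\in[0,1]\times\{0,1\}$. It is *calibrated* if $\mathbb E[y\mid p]=p$. A decision task $Z=(A,U)$ has a utility function $U:A\times\{0,1\}\to[0,1]$. The swap regret of a possibly randomized response function $r$ is
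$$\mathsf{SR}_Z(r,\mathcal D)=\sup_{\sigma:A\to A}\mathbb E_{(p,y)\sim\mathcal D,\ a\sim r(p)}\big[U(\sigma(a),y)-U(a,y)\big].$$

Following Bairaktari, Hu, Nguyen and Ullman [BHNU26], we call a nonnegative measure $\mathsf{CAL}$ *actionable* if for every $Z$ and $\alpha\ge0$ there is a response $r_{Z,\alpha}$ such that, for all $\mathcal D$,
$$\mathsf{CAL}(\mathcal D)\le\alpha\quad\Longrightarrow\quad \mathsf{SR}_Z(r_{Z,\alpha},\mathcal D)\le\alpha .$$
It is *complete* if it vanishes on calibrated distributions, and *sound* if it vanishes only on them. We identify a sample $S$ with its empirical distribution.

The Soft-Binned Calibration Decision Loss (SCDL) of [BHNU26] is sound, complete and, after scaling by a constant, actionable. Its response rounds $p$ to a grid of spacing about $\alpha$ and then plays the best response. On $T$ samples, its expected estimation error is $O(T^{-1/2}\log T)$ for calibrated distributions and $O(T^{-1/2}\log^{3/2}T)$ in general. No actionable measure beats $T^{-1/2}$ on the constant predictor $p=1/2$ [BHNU26, Theorem 8.1].

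### 1.2 The challenge of adapting to the predictor

For a distribution $\mu$ on $[0,1]$, let $\mathcal D_\mu$ be the calibrated distribution with $p\sim\mu$. Define
$$\varepsilon_T(\mathsf{CAL},\mu):=\mathbb E[\mathsf{CAL}(S)],$$
where $S$ consists of $T$ i.i.d. points from $\mathcal D_\mu$. This is the error charged to a flawless predictor because of sampling alone.

**Example 1.** Let $\mu$ be uniform on $[1/3,2/3]$. This is the predictor that [BHNU26] use to show that exact best response is incompatible with testability. Their lower bound does not apply to it, since few of its predictions lie near any one threshold.

**Question 1.** Given $\mu$ and $T$, how small can $\varepsilon_T(\mathsf{CAL},\mu)$ be for a complete and actionable measure, even one designed for this $\mu$ and $T$? Can a single measure come close to the optimum for every $\mu$?

We require completeness so that a measure designed for $\mu$ cannot prescribe responses that ignore the prediction.

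### 1.3 Our results: one measure for every predictor

We introduce the Harmonic Calibration Decision Loss, $\mathsf{HCDL}$ (Definition 1.2). It depends on neither $\mu$ nor $T$. It is sound and complete, and $12\,\mathsf{HCDL}$ is actionable.

Our first theorem answers Question 1 up to constants for Example 1 and every other bounded density. We say that responses use *task-independent rounding* if $r_{Z,\alpha}$ is the best response to a randomized post-processing of $p$ that does not depend on $Z$.

**Theorem 1.1 (Bounded densities).** *Let $\mu$ have density at most $\kappa$, and let $T$ be sufficiently large in terms of $\kappa$.*

1. $\varepsilon_T(\mathsf{HCDL},\mu)=O_\kappa(T^{-4/7})$.
2. *Every complete and actionable measure has $\varepsilon_T(\mathsf{CAL},\mu)=\Omega_\kappa(T^{-4/7})$.*
3. *If its responses use task-independent rounding, as those of SCDL do, then $\varepsilon_T(\mathsf{CAL},\mu)=\Omega_\kappa(T^{-1/2})$.*

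For a general predictor, the rate depends on how many well-separated noisy groups of predictions fit into a short window.

**Definition 1.1 (The rate $\rho_T$).** A *window* is a closed interval $W\subset(0,1)$ whose length $u>0$ is at most its distance $b$ from $\{0,1\}$. Put
$$\psi_W(\pi):=\min\Big\{\sqrt{b\pi/T},\ \frac b{Tu}\Big\}.$$
A *witness* for $\mu$ is a window together with $n\ge1$ disjoint intervals $I_1,\dots,I_n\subseteq W$ of positive length, each with $\mu(I_j)\ge 1/(Tb)$. Its *value* is
$$\min\Big\{\sum_j\psi_W(\mu(I_j)),\ \Big(\sum_j\frac1{|I_j|}\Big)^{-1}\Big\}.$$
Let $\rho_T(\mu)$ be the supremum of these values, or $0$ if there is no witness.

We prove optimality in two senses, which need two more terms.

- An actionable measure is *ex post actionable* if its guarantee also covers the actions actually taken. That is, if a finite sample has $\mathsf{CAL}(S)\le\alpha$ and the actions $a_t\sim r_{Z,\alpha}(p_t)$ are drawn independently, then the expected swap regret of the sequence $(a_t,y_t)$ is at most $\alpha$. This is automatic for deterministic responses, such as those of the hard-binned version of HCDL.
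- A *sharpening* of $\mu$ is the prediction distribution obtained from $\mathcal D_\mu$ by replacing $p$ with the outcome $y$, with a probability that depends only on $p$. It describes the same forecaster, who now sometimes knows the answer.

**Theorem 1.2 (Every predictor).** *For every $\mu$ and $T\ge2$, the following hold with absolute constants.*

1. $\varepsilon_T(\mathsf{HCDL},\nu)=O\big((\rho_T(\mu)+T^{-2/3})\log^2T\big)$ *for $\nu=\mu$ and for every sharpening $\nu$ of $\mu$.*
2. *Every complete and ex post actionable measure has $\varepsilon_T(\mathsf{CAL},\mu)=\Omega(\rho_T(\mu))$.*
3. *There is a sharpening $\nu$ of $\mu$ on which every complete and actionable measure has $\varepsilon_T(\mathsf{CAL},\nu)=\Omega(\rho_T(\mu))$.*

Unless $\mu$ is supported on $\{0,1\}$, we have $\Omega_\mu(T^{-2/3})\le\rho_T(\mu)\le T^{-1/2}$ for large $T$ (Lemma A.1). The bounds therefore match up to $O_\mu(\log^2T)$.

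**Example 2.** Let $\mu$ be uniform on $N$ equally spaced points of $[1/3,2/3]$. Up to a factor $O(\log^2T)$, the best error among all complete and actionable measures is
$$\begin{cases}(NT)^{-1/2}, & N\le T^{1/3},\\ N/T, & T^{1/3}\le N\le T^{3/7},\\ T^{-4/7}, & N\ge T^{3/7}.\end{cases}$$
This follows from Lemma A.2 and Theorem 7.1. In particular, the error is not monotone in the resolution of the forecast.

HCDL has four further properties.

1. It is **testable on every distribution** with error $O(T^{-1/2})$, removing the logarithms in the bounds for SCDL (Theorem 6.1).
2. Its **faster rates hold without assuming calibration**. If $p\sim\mu$ and the outcomes have any conditional law, then with high probability $\mathsf{HCDL}(\mathcal D)\le2\,\mathsf{HCDL}(S)+\tilde O(\rho_T(\mu)+T^{-2/3})$ (Theorem 6.2). A small sample value thus certifies small regret on fresh data.
3. It is **continuous and consistent**, and it never exceeds SCDL (Theorem 5.1).
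4. It is at most $2\,\mathsf{Cutoff}^{2/3}$, where $\mathsf{Cutoff}$ is the cutoff calibration error. Hence **$24\,\mathsf{Cutoff}^{2/3}$ is actionable** (Corollary 4.2). Larger exponents are ruled out by [BHNU26, Theorem B.1].

We leave one case of Question 1 open. For irregular $\mu$ and measures that are actionable but not ex post actionable, our lower bound is proved at a sharpening of $\mu$, and we do not claim it at $\mu$ itself. Also, as in [BHNU26], our lower bounds concern measures evaluated on the sample, rather than arbitrary hypothesis tests.

### 1.4 Technical overview

**Definition of HCDL.** Up to a factor of two, SCDL at a given grid size is the largest gain from reversing a threshold decision on an *arbitrary* set of bins. A decision maker, however, need not tell all bins apart. Making an interval of $k$ bins worth distinguishing requires the slope of the optimal utility to change by about $1/k$ across it. In a bounded task, the total change of slope is at most $2$. This suggests a budget on the sum of reciprocal lengths.

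**Definition 1.2 (HCDL).** Let $G_m=\{0,1/m,\dots,1\}$. Round $p$ to $p'=\lfloor mp+\theta\rfloor/m$, where $\theta$ is independent and uniform on $[0,1)$, and let $\mathcal D_m$ be the law of $(p',y)$.

A *run* $J$ is a nonempty set of consecutive grid points, and $|J|$ is its number of points. A set $E\subseteq G_m$, possibly empty, is *admissible* if it is a disjoint union of runs with
$$\sum_J\frac1{|J|}\le1 .$$
Define $g_{\mathcal D}(E,x):=\mathbb E_{\mathcal D_m}\big[(y-x)\,\mathbb I[p'\in E]\big]$. Let $H_m(\mathcal D)$ be the largest of the numbers
$$g_{\mathcal D}(E,x)\ \text{ with }E\subseteq[0,x),\qquad -g_{\mathcal D}(E,x)\ \text{ with }E\subseteq(x,1],$$
over $x\in G_m$ and admissible $E$. Finally,
$$\mathsf{HCDL}(\mathcal D):=\inf_{m\in\{1,2,4,\dots\}}\max\{H_m(\mathcal D),1/m\}.$$

The *hard-binned* version fixes $\theta=0$. All results except Theorem 5.1 hold for both versions, with the same proofs.

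**The exponent $4/7$.** Here is a heuristic for Example 1. At accuracy $\alpha$, the budget allows a task to cut a window of length $u$ into $n\approx\sqrt{u/\alpha}$ cells. Each cell holds about $Tu/n$ samples, so its outcome frequency fluctuates by $\sqrt{n/(Tu)}$. When this fluctuation is about $u$, a constant fraction of the cells land on the wrong side of a threshold in the window, and the regret is about $u^2$. Solving $n=Tu^3$ and $\alpha=u^2$ gives
$$u=T^{-2/7},\qquad n=T^{1/7},\qquad \alpha=T^{-4/7}.$$

**Upper and lower bounds.** For the upper bound, we split the grid into windows according to distance from the threshold. Within each window, an admissible set with too much noise would give a witness of value above $\rho_T(\mu)$.

For the lower bound, we turn a witness into a task whose action has two coordinates. One names the cell containing $p$, and the other places a bet on $y$. Completeness forces any response to name the right cell most of the time. A swap function can then adjust the bet separately in each cell.

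### 1.5 Related work

The link between calibration and swap regret goes back to Foster and Vohra [FV97]. Hu and Wu [HW24] introduced the calibration decision loss and observed that bins far from a threshold contribute little to it. Rossellini et al. [RSB+25] asked for measures that are both testable and actionable, and proposed the cutoff error. Randomized responses for smoothly calibrated predictors are studied in [HWY25, GSTT26].

The closest work is [BHNU26]. We take from it the definition of actionability, the randomized rounding and the self-balancing choice of $m$, which in turn builds on [BGHN23]. The new ingredients here are the harmonic budget and the predictor-dependent upper and lower bounds.

Decomposing a task into thresholds is standard [LHSW22, KLST23]. Task-dependent discretization appears in online swap regret minimization, through polytope approximation [FKO+25] and multi-scale binning [HSW26]. Our rule for cell widths resembles the width defined in [HSW26]. Roth and Shi [RS24] bound swap regret by the number of actions times the bias on intervals, and Corollary 4.2 can be viewed as their bound applied after discarding unnecessary actions.

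Huang et al. [HMRZ26] give instance-adaptive guarantees for the different problem of producing multicalibrated forecasts online. Chatterjee and Barber [CB26] give a testable rank-based approximation to the expected calibration error. Our viewpoint is inspired by instance-optimal identity testing [VV17], and the benchmark of sharpenings resembles subset-based instance optimality [DKSS23].

### 1.6 Paper organization

Section 2 fixes notation, and Section 3 gives basic properties of HCDL. We then prove actionability (Section 4), continuity and consistency (Section 5), testability (Section 6) and the lower bounds (Section 7). Appendix A evaluates $\rho_T$, and Appendix B proves two concentration lemmas.

## 2 Preliminaries

Write $z_+=\max\{z,0\}$ and $U(a,q)=(1-q)U(a,0)+qU(a,1)$. As in [BHNU26], each task is assumed to have a best response $r_Z^*(q)\in\arg\max_aU(a,q)$. Asymptotic notation hides absolute constants unless a subscript says otherwise. For $\beta\in(0,2)$, let $m(\beta)$ be the power of two with $\beta/2<1/m(\beta)\le\beta$.

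The cutoff error [RSB+25] is $\mathsf{Cutoff}(\mathcal D)=\sup_I|\mathbb E[(y-p)\mathbb I[p\in I]]|$, where $I$ ranges over intervals. The lower distance to calibration $\mathsf{DistCal}(\mathcal D)$ [BGHN23] is the infimum of $\mathbb E|p-q|$ over couplings in which $(p,y)\sim\mathcal D$ and $(q,y)$ is calibrated.

The next two lemmas are routine empirical process bounds (compare [Stu82]). We prove them in Appendix B. A *strip* is a set $I\times\{z\}$, where $I$ is an interval and $z\in\{0,1\}$.

**Lemma 2.1.** *Let $S$ consist of $T\ge2$ i.i.d. points from $\mathcal D$, and let $\delta\in(0,1/2]$. There are $\tau=O(\log T/T)$ and $\eta=O(\sqrt{\log(1/\delta)/T})$ with the following properties.*

1. *With probability at least $1-1/T$, every strip $B$ satisfies $|S(B)-\mathcal D(B)|\le\sqrt{\tau\mathcal D(B)}+\tau$.*
2. *With probability at least $1-\delta$, every strip $B$ satisfies $|S(B)-\mathcal D(B)|\le\eta\min\{S(B),\mathcal D(B)\}^{2/5}+\eta^{3/2}$.*

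*On each event, the same inequality holds for $S_m$ and $\mathcal D_m$, for all $m$.*

**Lemma 2.2.** *Let $\xi_1,\dots,\xi_N\in[-1,1]$ be independent with mean zero. Let $n\ge1$ be an integer and $\lambda\in(0,1]$. With probability at least $1-e^{-n}$, every union $F$ of at most $n$ intervals of indices satisfies*
$$\Big|\sum_{t\in F}\xi_t\Big|\le\lambda|F|+O\Big(\frac n\lambda\log\Big(2+\frac{\lambda^2N}n\Big)\Big).$$

## 3 Basic Properties of HCDL

Every single run is admissible, and so is every subcollection of the runs of an admissible set. Also $\mathsf{HCDL}\le1/2$, because $H_2\le1/2$. Given an admissible set $E$ and a run $R$, we call the nonempty intersections of the runs of $E$ with $R$ the *pieces* of $E\cap R$.

**Lemma 3.1.** *The set $E\cap R$ has at most $2+\sqrt{|R|}$ pieces, and they can be divided into three admissible families. If $F$ is a nonempty union of pieces, then for every distribution $\mathcal D$ and real $x$,*
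$$g_{\mathcal D}(F,x)\le3H_m(\mathcal D)\ \text{ if }x\ge\max F+\tfrac1m,\qquad -g_{\mathcal D}(F,x)\le3H_m(\mathcal D)\ \text{ if }x\le\min F-\tfrac1m .$$

*Proof.* All but at most two pieces are whole runs of $E$. If there are $n$ whole runs, Cauchy–Schwarz gives $n^2\le(\sum|J|)(\sum1/|J|)\le|R|$. They form one admissible family, and each remaining piece forms another.

If $\max F=1$, then $x>1$ and the first inequality is trivial. Otherwise, lowering $x$ to the grid point $\max F+1/m$ can only increase $g_{\mathcal D}(F,x)$, and each family then contributes at most $H_m(\mathcal D)$. The second inequality is symmetric. ∎

**Lemma 3.2.** *We have $H_m(\mathcal D)\le H_{2m}(\mathcal D)$. Consequently, if $\mathsf{HCDL}(\mathcal D)\le\beta$ with $\beta\in(0,2)$, then $H_{m(\beta)}(\mathcal D)\le\beta$.*

*Proof.* Write $2\theta=i+\theta'$ with $i\in\{0,1\}$ and $\theta'\in[0,1)$. Then $\theta'$ has the law of $\theta$, it is independent of $i$, and
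$$\lfloor mp+\theta\rfloor=\big\lfloor(\lfloor2mp+\theta'\rfloor+i)/2\big\rfloor .$$
Given $i$, rounding to $G_m$ is therefore rounding to $G_{2m}$ followed by a monotone surjection that moves points by at most $1/(2m)$. The preimage of a run is a run with at least as many points. So the preimage of an admissible set on one side of $x\in G_m$ is admissible and lies on the same side. Averaging over $i$ proves the first claim.

Suppose $H_{m(\beta)}>\beta$. For powers of two $m\ge m(\beta)$ we have $H_m\ge H_{m(\beta)}$, and for smaller ones we have $1/m\ge2/m(\beta)>\beta$. Hence $\mathsf{HCDL}>\beta$. ∎

**Lemma 3.3.** *$\mathsf{HCDL}$ is sound and complete.*

*Proof.* Since $|p-p'|<1/m$, whenever $p'$ lies strictly on one side of a grid point $x$, so does $p$. For calibrated $\mathcal D$ we may replace $y$ by $p$ in $g_{\mathcal D}$. Thus $H_m=0$ for all $m$.

Conversely, if $\mathsf{HCDL}(\mathcal D)=0$, Lemma 3.2 gives $H_m=0$ for all powers of two. Taking singletons for $E$ shows that $|\mathbb E[y\mid p']-p'|\le1/m$. Letting $m\to\infty$ gives $\mathbb E[(y-p)w(p)]=0$ for every continuous $w$, so $\mathcal D$ is calibrated. ∎

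## 4 Actionability of HCDL

**Theorem 4.1 (HCDL is actionable).** *For every task $Z$ and every $m$, there is a response $r$ such that*
$$\mathsf{SR}_Z(r,\mathcal D)\le8H_m(\mathcal D)+4/m\qquad\text{for all }\mathcal D.$$
*Consequently $12\,\mathsf{HCDL}$ is actionable. In the hard-binned version, $r$ is deterministic.*

*Proof.* Let $\phi(q)=\max_aU(a,q)$ and $s(q)=U(r_Z^*(q),1)-U(r_Z^*(q),0)$. Then $s(q)\in[-1,1]$ is a subgradient of the convex function $\phi$ at $q$, so $s$ is nondecreasing.

Partition $G_m$ greedily from left to right. A run $J$ starting at $l_J$ ends at the largest grid point $e_J\ge l_J$ with
$$(e_J-l_J)\big(s(e_J)-s(l_J)\big)\le2/m. \tag{1}$$
If the next run starts at $l'$, then maximality gives $1/|J|<(s(l')-s(l_J))/2$. These bounds telescope, so the runs other than the last form an admissible family. The response plays $r_Z^*(l_J)$ whenever $p'\in J$.

Let $\pi_J=\Pr[p'\in J]$ and $q_J=\mathbb E[y\mid p'\in J]$. For $z\in[-1,1]$, let $x_z=\inf\{q:s(q)>z\}$, with $x_z=1$ if this set is empty. Allowing a separate swap on each run and applying Fubini's theorem gives
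$$\begin{aligned}\mathsf{SR}_Z(r,\mathcal D)&\le\sum_J\pi_J\int_{l_J}^{q_J}\big(s(q)-s(l_J)\big)\,dq\\&=\int_{-1}^1\Big(\sum_{J:\,s(l_J)\le z}\pi_J(q_J-x_z)_++\sum_{J:\,s(l_J)>z}\pi_J(x_z-q_J)_+\Big)dz .\end{aligned}$$
For fixed $z$ there are three kinds of runs.

- If $s(e_J)\le z$, then $e_J\le x_z$, and $J$ contributes at most $g_{\mathcal D}(J,x_z+1/m)_++\pi_J/m$.
- If $s(l_J)>z$, then $l_J\ge x_z$, and $J$ contributes at most $(-g_{\mathcal D}(J,x_z-1/m))_++\pi_J/m$.
- At most one run has $s(l_J)\le z<s(e_J)$. It has $x_z\ge l_J$, so it contributes at most $g_{\mathcal D}(J,e_J+1/m)_++\pi_J/m+\pi_J(e_J-l_J)$.

Set aside the last run. For each of the three kinds, the runs with a positive $g$-term form an admissible family, at distance at least $1/m$ from the threshold used. Moving that threshold to the grid as in Lemma 3.1 shows that these terms sum to at most $H_m$. The last run adds at most $H_m$ more.

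Integrating over $z$ and using (1), the regret is at most $2(4H_m+1/m)+2/m$.

Now suppose $\mathsf{HCDL}(\mathcal D)\le\beta$. For $0<\beta<1$, take $m=m(\beta)$, so that the regret is at most $12\beta$ by Lemma 3.2. For $\beta=0$, use $r_Z^*$ and soundness. For $\beta\ge1$, any response works. ∎

**Corollary 4.2.** *We have $\mathsf{HCDL}\le2\,\mathsf{Cutoff}^{2/3}$. Hence $24\,\mathsf{Cutoff}^{2/3}$ is actionable with deterministic responses.*

*Proof.* For a run $J\subseteq[0,x)$,
$$g_{\mathcal D}(J,x)\le\mathbb E[(y-p)\mathbb I[p'\in J]]\le\mathsf{Cutoff},$$
since for each $\theta$ the event $p'\in J$ is an interval of predictions. The other side is symmetric. An admissible set has at most $\sqrt{m+1}$ runs, so $H_m\le\sqrt{2m}\,\mathsf{Cutoff}$. Take $m=m(\mathsf{Cutoff}^{2/3})$, or let $m\to\infty$ if $\mathsf{Cutoff}=0$. ∎

## 5 Continuity and Consistency of HCDL

**Theorem 5.1.** *With randomized rounding, the following hold.*

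1. $\mathsf{HCDL}\le\mathsf{SCDL}$.
2. *If $(p_1,y)\sim\mathcal D$ and $(p_2,y)\sim\mathcal D'$ are coupled, then $|\mathsf{HCDL}(\mathcal D)-\mathsf{HCDL}(\mathcal D')|\le3\sqrt{\mathbb E|p_1-p_2|}$.*
3. $\mathsf{DistCal}^2/36\le\mathsf{HCDL}\le3\sqrt{\mathsf{DistCal}}$.

*Proof.* Let $\pi_j$ and $q_j$ be the mass and outcome mean of bin $j/m$. By definition, $\mathsf{SCDL}$ is the infimum over $m\in\{2,4,\dots\}$ of $\max\{\mathsf{SCDL}_m,1/m\}$, where
$$\mathsf{SCDL}_m=\max_i\Big(\sum_{j\le i}\pi_j\big(q_j-\tfrac{i+1}m\big)_++\sum_{j>i}\pi_j\big(\tfrac im-q_j\big)_+\Big).$$
Every candidate in the definition of $H_m$ is bounded by one of these sums. This proves part 1.

For part 2, let $w=\mathbb E|p_1-p_2|$ and assume $w>0$. The map $p\mapsto\Pr[p'\in E]$ is $m$-Lipschitz, so $H_m(\mathcal D')\le H_m(\mathcal D)+mw$. Take $\beta=\mathsf{HCDL}(\mathcal D)+\sqrt w$ and $m=m(\beta)<2/\sqrt w$. Lemma 3.2 gives $\mathsf{HCDL}(\mathcal D')\le\beta+2\sqrt w$, and the reverse bound is symmetric.

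The upper bound in part 3 follows from part 2 and completeness. For the lower bound, soundness lets us assume $\beta=\mathsf{HCDL}(\mathcal D)>0$. Apply Theorem 4.1 to $U(a,y)=1-(a-y)^2$ with $m=m(\beta)$. By (1), the action satisfies $|a-p|\le m^{-1/2}+1/m\le2\sqrt\beta$. Its swap regret is $\mathbb E(a-\mathbb E[y\mid a])^2\le12\beta$. Since $\mathbb E[y\mid a]$ is a calibrated prediction, $\mathsf{DistCal}\le(2+\sqrt{12})\sqrt\beta\le6\sqrt\beta$. ∎

## 6 Testability of HCDL

Throughout this section, $S$ consists of $T\ge2$ i.i.d. points from $\mathcal D$. When bounding $H_m$ we treat sets $E\subseteq[0,x)$. Sets on the other side are handled in the same way, with $-g$ in place of $g$.

### 6.1 The worst case

**Theorem 6.1.** *For every $\mathcal D$ and $\delta\in(0,1/2]$, with probability at least $1-\delta$,*
$$|\mathsf{HCDL}(S)-\mathsf{HCDL}(\mathcal D)|=O\big(\sqrt{\log(1/\delta)/T}\big).$$

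*Proof.* Work on the event of Lemma 2.1(2). We may assume $\eta\le1$. Let $(P,Q)$ be either ordering of $(S,\mathcal D)$. Put $\beta=\mathsf{HCDL}(P)+\eta$ and $m=m(\beta)$. Then $H_m(P)\le\beta<2/m$ and $m\eta<2$.

Let $h=H_m(Q)=g_Q(E,x)$. For $0\le k\le\log_2m$, define
$$E_k=\{p\in E:2^k\le m(x-p)<2^{k+1}\},$$
and let $E_{<k}$ and $E_{\ge k}$ be the corresponding unions. Lemma 3.1 gives $g_Q(E_{\ge k},x)=h-g_Q(E_{<k},x)\ge-2h$. Applying that lemma at the threshold $x-(2^k-1)/m$ gives
$$g_Q(E_{\ge k},x)+\frac{2^k-1}m\Pr\nolimits_Q[p'\in E_{\ge k}]\le3h .$$
Together these imply $\Pr_Q[p'\in E_k]\le2^{-k}(1+5mh)$.

The set $E_k$ has $n_k\le3\cdot2^{k/2}$ pieces. Each piece $J$ satisfies
$$|g_Q(J,x)-g_P(J,x)|\le\eta\Pr\nolimits_Q[p'\in J]^{2/5}+\eta^{3/2}.$$
By Hölder's inequality,
$$\begin{aligned}h-g_P(E,x)&\le\sum_k\Big(\eta\,n_k^{3/5}\Pr\nolimits_Q[p'\in E_k]^{2/5}+n_k\eta^{3/2}\Big)\\&=O\Big(\eta(1+mh)^{2/5}\sum_k2^{-k/10}+\sqrt m\,\eta^{3/2}\Big).\end{aligned}$$
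Thus $h\le\beta+O(\eta(1+mh)^{2/5})$. Multiplying by $m$ shows that $mh=O(1)$, and so $h\le\beta+O(\eta)$. Since $1/m\le\beta$, we conclude that $\mathsf{HCDL}(Q)\le\mathsf{HCDL}(P)+O(\eta)$. ∎

### 6.2 A bound for each predictor

**Theorem 6.2.** *Let $\mathcal D$ be any distribution with prediction marginal $\mu$. Put $\bar\rho=\rho_T(\mu)+T^{-2/3}$ and $L=\log T$. With probability at least $1-1/T$,*
$$|\mathsf{HCDL}(S)-\mathsf{HCDL}(\mathcal D)|=O\Big(\sqrt{L^3\bar\rho\,\mathsf{HCDL}(\mathcal D)}+L^2\bar\rho\Big).$$

This implies Theorem 1.2(1). Indeed, a sharpening $\nu$ satisfies $\nu\le\mu$ on $(0,1)$, so $\rho_T(\nu)\le\rho_T(\mu)$.

We prove the theorem using two lemmas. Write $\pi_J=\Pr_{\mathcal D}[p'\in J]$, and similarly $\pi_F$ for a set $F$.

**Lemma 6.3.** *Let $m<1/\bar\rho$. Suppose a window $W$ contains the $1/m$-neighborhood of a run $R$. For every admissible $E$, the pieces $J$ of $E\cap R$ satisfy $\sum_J\psi_W(\pi_J)=O(\bar\rho)$.*

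*Proof.* By Lemma 3.1, it suffices to treat one admissible family of pieces. If $J$ has endpoints $l\le e$, then $p'\in J$ implies that $p$ lies in $J^+=[l,e+1/m)$ or in $J^-=(l-1/m,e]$. Since $\psi_W$ is nondecreasing and subadditive,
$$\psi_W(\pi_J)\le\psi_W(\mu(J^+))+\psi_W(\mu(J^-)).$$

The intervals $J^+$ are disjoint, and their reciprocal lengths sum to at most $m$. Those of mass at least $1/(Tb)$, if any, form a witness. The second term in its value is at least $1/m>\rho_T(\mu)$, so the first term is at most $\rho_T(\mu)$.

Each remaining interval has $\psi_W\le1/T$. There are $O(\sqrt m)=O(T^{1/3})$ of them, so together they contribute $O(T^{-2/3})$. The same argument applies to the intervals $J^-$. ∎

The definition of $H_m$ extends to signed measures. As a maximum of linear functionals that include zero, it is nonnegative and convex. We use this to turn a crude bound for amplified sampling noise into a sharper bound for the actual noise.

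**Lemma 6.4.** *On the event of Lemma 2.1(1), the following holds for all $m<1/\bar\rho$ and $|t|\ge1$. If $h=\max\{H_m(\mathcal D),1/m\}$ and $P_t=\mathcal D+t(S-\mathcal D)$, then*
$$H_m(P_t)=O(Lh+t^2L^2\bar\rho).$$

*Proof.* Fix $x\in G_m$ and an admissible $E\subseteq[0,x)$.

*Partitioning the grid.* Each grid point at distance less than $8/m$ from $\{0,1\}$ forms an *exceptional* run by itself. The other points have
$$d(p):=\min\{p,\ 1-p,\ |p-x|+8/m\}\ge8/m .$$
For $k\ge3$, the grid points with $2^k\le m\,d(p)<2^{k+1}$ can be cut into $O(1)$ runs of at most $2^{k-2}$ points. Enclose the $1/m$-neighborhood of each such run in an interval $W$ of length $u=2^{k-1}/m$. The run is at distance at least $2u$ from $\{0,1\}$, so $W$ is a window. We have now partitioned $G_m$ into $O(L)$ runs.

Fix one such run $R$ with $F=E\cap R\ne\emptyset$, and let $\Delta$ be the distance from $x$ to $F$. If $R$ is exceptional, set $b=8/m$. Otherwise take $u$ and $b$ from its window, and note that $\Delta\ge2u-8/m$.

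*The mean.* Lemma 3.1 at the threshold $\max F+1/m$ gives
$$g_{\mathcal D}(F,x)\le4h-\Delta\pi_F. \tag{2}$$

*The variance.* For a piece $J$, let $V_J=\mathbb E_{\mathcal D_m}[(y-x)^2\mathbb I[p'\in J]]$. Suppose the window, or the exceptional point, is nearer to $0$ than to $1$. The other case uses $1-y$ and $1-x$. Then $\max F+1/m\le2b$ and $x\le2b+\Delta$, so
$$(y-x)^2\le y+x\le(y-2b)+4b+\Delta .$$
Hence $V_J\le4b\pi_J+\chi_J$, where $\chi_J:=g_{\mathcal D}(J,2b)_++\Delta\pi_J$. By Lemma 3.1,
$$\sum_J\chi_J\le3h+\Delta\pi_F. \tag{3}$$

*The deviation.* Applying Lemma 2.1(1) to the two strips over $J$ gives $|g_S(J,x)-g_{\mathcal D}(J,x)|\le\sqrt{2\tau V_J}+\tau$. Therefore
$$|g_{P_t}(J,x)-g_{\mathcal D}(J,x)|\le|t|\sqrt{8\tau b\pi_J}+\chi_J/2+2t^2\tau .$$
Combining this with (2) and (3), we get
$$g_{P_t}(F,x)\le6h+\sum_J\Big(|t|\sqrt{8\tau b\pi_J}-\frac\Delta2\pi_J+2t^2\tau\Big).$$

For an exceptional run, the right side is $O(h+t^2\tau)$. For any other run, we may replace $\Delta/2$ by $u$ at a total cost of at most $4/m$. Then
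$$|t|\sqrt{8\tau b\pi_J}-u\pi_J\le\min\Big\{|t|\sqrt{8\tau b\pi_J},\ \frac{2t^2\tau b}u\Big\}=O\big(t^2L\,\psi_W(\pi_J)\big).$$
There are $O(\sqrt m)$ pieces, and $\tau\sqrt m=O(L\bar\rho)$. By Lemma 6.3, $g_{P_t}(F,x)=O(h+t^2L\bar\rho)$. Summing over the $O(L)$ runs completes the proof. ∎

*Proof of Theorem 6.2.* We may assume $\bar\rho\le1/2$. For $t\ge1$,
$$S=\Big(1-\frac1t\Big)\mathcal D+\frac1tP_t,\qquad \mathcal D=\frac t{t+1}S+\frac1{t+1}P_{-t}.$$
For $m<1/\bar\rho$, convexity and Lemma 6.4 give $|H_m(S)-H_m(\mathcal D)|=O(Lh/t+tL^2\bar\rho)$. Choosing $t=1+\sqrt{h/(L\bar\rho)}$ yields
$$|H_m(S)-H_m(\mathcal D)|\le\sqrt{\Gamma h}+\Gamma',\qquad \Gamma=O(L^3\bar\rho),\quad\Gamma'=O(L^2\bar\rho). \tag{4}$$

Let $\alpha=\mathsf{HCDL}(\mathcal D)$. First take $\beta=\alpha+2\bar\rho$ and $m=m(\beta)$. Then $m<1/\bar\rho$, and $h\le\beta$ by Lemma 3.2. So $\mathsf{HCDL}(S)\le\beta+\sqrt{\Gamma\beta}+\Gamma'$, which is the required upper bound.

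Next take $\beta=\mathsf{HCDL}(S)+2\bar\rho$ and $m=m(\beta)$. Lemma 3.2 and (4) give $h-\sqrt{\Gamma h}\le\beta+\Gamma'$. We have $\alpha\le h$, and the function $z\mapsto(z-\sqrt{\Gamma z})_+$ is nondecreasing. Hence $\alpha-\sqrt{\Gamma\alpha}\le\beta+\Gamma'$, which is the required lower bound. ∎

### 6.3 Bounded densities

*Proof of Theorem 1.1(1).* Let $m=m(T^{-4/7})$, and let $u_k=2^kT^{-2/7}$ for those $k\ge0$ with $u_k\le1$. For $x\in G_m$, partition $[0,1]$ into
$$W_0=\{p:|p-x|<2u_0\},\qquad W_k=\{p:u_k\le|p-x|<2u_k\}\quad(k\ge1).$$
By Lemma 3.1, for every $\theta$ and admissible $E$, the set $\{p:p'\in E\}$ meets $W_k$ in at most $n_k$ intervals, for an integer
$$n_k=\Theta(\sqrt{mu_k})=\Theta(2^{k/2}T^{1/7}).$$

By a Chernoff bound, $W_k$ contains $N_k\le8\kappa u_kT$ sample points, except with probability $e^{-\Omega(T^{5/7})}$. Condition on the predictions and sort those in $W_k$. Apply Lemma 2.2 to $\xi_t=y_t-p_t$ with $n=n_k$ and $\lambda=u_k$. Here $\lambda^2N_k/n_k=O(\kappa8^k)$. Over all $x$ and $k$, the total failure probability is $O(m\log T)\,e^{-\Omega(T^{1/7})}=O(T^{-4/7})$.

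For $E\subseteq[0,x)$, each selected point contributes $(\xi_t-|x-p_t|)/T$ to $g_S(E,x)$. When $k\ge1$, the terms $-|x-p_t|$ cancel the term $\lambda|F|$ in Lemma 2.2. Averaging over $\theta$ therefore gives
$$\begin{aligned}H_m(S)&\le\frac{u_0N_0}T+O\Big(\sum_k\frac{n_k}{Tu_k}\log(2+\kappa8^k)\Big)\\&=O\Big(T^{-4/7}\Big(\kappa+\sum_k2^{-k/2}\log(2+\kappa8^k)\Big)\Big)=O(\kappa T^{-4/7}).\end{aligned}$$
Since $1/m\le T^{-4/7}$, and $\mathsf{HCDL}\le1/2$ on the failure event, the claim follows. ∎

## 7 Lower Bounds

For a window $W$ with center $c$ and length $u$, write $W^+=[c-5u/4,\,c+5u/4]$.

**Theorem 7.1.** *Suppose $\mu$ has a witness of value $\rho$ with window $W$. Let $\mathsf{CAL}$ be complete and actionable.*

1. *If $\mathsf{CAL}$ is ex post actionable, then $\varepsilon_T(\mathsf{CAL},\mu)=\Omega(\rho)$.*
2. *For a sharpening $\nu$ of $\mu$ that does not depend on $\mathsf{CAL}$, we have $\varepsilon_T(\mathsf{CAL},\nu)=\Omega(\rho)$.*
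3. *If the witness is $K$-balanced, meaning that $u\,\mu(W^+)\le K\rho$, then $\varepsilon_T(\mathsf{CAL},\mu)=\Omega_K(\rho)$.*

Parts 1 and 2 give the lower bounds in Theorem 1.2. Part 3 and Lemma A.2 give Theorem 1.1(2).

### 7.1 The hard task

Order the witness intervals from left to right. Keep either the odd ones or the even ones, obtaining intervals $B_1,\dots,B_k$ with
$$\sum_j\psi_W(\mu(B_j))\ge\rho/2 .$$
Let the gap between $B_i$ and $B_{i+1}$ have length $\gamma_i$ and midpoint $x_i$. Each gap contains a discarded interval, so $\sum_i\rho/\gamma_i\le1$. Note also that $\rho\le u$.

The task $Z$ has actions $(j,s)\in\{1,\dots,k\}\times[-1,1]$ and utility given by
$$5\,U((j,s),y)=3+\sum_{i<j}\frac\rho{\gamma_i}(y-x_i)+s(y-c)-\frac{us^2}2 .$$
The right side lies in $[0,5]$. For an action $a=(j',s)$, define
$$\operatorname{gap}(p,a)=5\big(\max_{a'}U(a',p)-U(a,p)\big),\qquad w_j(a)=(1-s^2)\,\mathbb I[j'=j].$$

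**Lemma 7.2.** *Let $\alpha\le\rho/320$ and $a\sim r_{Z,\alpha}(p)$.*

1. *For every $p$, we have $\mathbb E\operatorname{gap}(p,a)\le5\alpha$.*
2. *For $p\in B_j$, we have $\mathbb E\,w_j(a)\ge1/5$.*
3. *For $p\notin W^+$, we have $\mathbb E\sum_jw_j(a)\le40\alpha/u$.*
4. *For each $\lambda\in[-\frac12,\frac12]^k$, there is a swap function $\sigma$ such that for all $a,p,y$,*
$$5\big(U(\sigma(a),y)-U(a,y)\big)\ge\sum_j\big(\lambda_jw_j(a)(y-p)-u\lambda_j^2w_j(a)^2\big)-\operatorname{gap}(p,a).$$

*Proof.* For part 1, apply completeness and actionability to the calibrated distribution with constant prediction $p$.

For $p\in B_j$, the optimal action is $(j,s^*)$ with $s^*=(p-c)/u\in[-\frac12,\frac12]$. A wrong first coordinate gives a gap of at least $\rho/2$. Choosing $|s|>3/4$ gives a gap of at least $u(s-s^*)^2/2\ge\rho/32$. By Markov's inequality, with probability at least $1/2$ neither happens. In that case $w_j(a)\ge7/16$, which proves part 2.

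For $p>c+5u/4$, comparison with $s=1$ gives
$$\operatorname{gap}(p,a)\ge(1-s)\big(p-c-u(1+s)/2\big)\ge(1-|s|)u/4\ge(1-s^2)u/8 .$$
The case $p<c-5u/4$ is symmetric, so part 3 follows from part 1.

For part 4, let $\sigma(j,s)=(j,s+d)$ with $d=\lambda_j(1-s^2)$. Since $|d|\le1-|s|$, both $s+d$ and $s-d$ lie in $[-1,1]$. Five times the gain from $\sigma$ equals
$$d(y-p)+d(p-c-us)-ud^2/2 .$$
Comparison with $(j,s-d)$ gives $\operatorname{gap}(p,a)\ge-d(p-c-us)-ud^2/2$. Combining the two proves part 4. ∎

### 7.2 Sampling noise forces regret

**Lemma 7.3.** *Let $(p_t,\omega_t,y_t)$, $t\le T$, be i.i.d., where $\omega_t\in[0,1]^k$ and $y_t\sim\mathsf{Ber}(p_t)$ given $(p_t,\omega_t)$. Put*
$$X_j=\frac1T\sum_t\omega_{t,j}(y_t-p_t),\qquad v_j=\mathbb E[\omega_{1,j}^2\,p_1(1-p_1)],\qquad M=\sum_j\ell_j\sqrt{v_j/T},$$
*where the numbers $\ell_j>0$ are fixed. If every $v_j\ge1/(100T)$, then with $c_0=10^{-3}$,*
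$$\Pr\Big[\sum_j\ell_j|X_j|\ge c_0M\Big]\ge2c_0 .$$

*Proof.* We have $\mathbb EX_j^2=v_j/T$ and $\mathbb EX_j^4\le3(v_j/T)^2+v_j/T^3\le103(v_j/T)^2$. Hölder's inequality gives $\mathbb E|X_j|\ge\sqrt{v_j/T}/11$. Thus $\sum_j\ell_j|X_j|$ has mean at least $M/11$. By the triangle inequality, its $L^2$ norm is at most $M$. By the Paley–Zygmund inequality, it is at least $M/22$ with probability at least $1/484$. ∎

*Proof of Theorem 7.1.* Let $\nu=\mu$ in parts 1 and 3. In part 2, let $\nu$ retain mass $\min\{\mu(B_j),\,b/(Tu^2)\}$ on each $B_j$ and replace all other predictions by their outcomes. In all three cases,
$$\nu(B_j)\ge\frac1{Tb},\qquad\sqrt{b\,\nu(B_j)/T}\ge\psi_W(\mu(B_j)).$$
Put $K'=8$ in parts 1 and 2, and $K'=16K$ in part 3. Set
$$\epsilon=\frac{c_0^2}{2K'+4},\qquad c_1=\frac{\epsilon c_0}{32},\qquad\alpha=\frac{c_0c_1\rho}{20}.$$

Draw $S$ from $\mathcal D_\nu$, and draw $a_t\sim r_{Z,\alpha}(p_t)$ independently. In part 1, let $\omega_{t,j}=w_j(a_t)$ and $\zeta_{t,j}=w_j(a_t)^2$. In parts 2 and 3, let $\omega_{t,j}$ and $\zeta_{t,j}$ be the conditional expectations of these two quantities given $p_t$. With $X_j$ and $v_j$ as in Lemma 7.3, define
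$$N_j=\frac1T\sum_t\zeta_{t,j},\qquad Y=\max_{\lambda\in[-1/2,1/2]^k}\sum_j\big(\lambda_jX_j-u\lambda_j^2N_j\big)\ge0 .$$
Parts 1 and 4 of Lemma 7.2, together with the assumed form of actionability, imply
$$\mathbb E[Y\mid S]\le10\alpha\quad\text{whenever }\mathsf{CAL}(S)\le\alpha. \tag{5}$$

On $W$ we have $p(1-p)\ge b/2$. By Lemma 7.2(2), $v_j\ge b\,\nu(B_j)/50$. Hence Lemma 7.3 applies, and
$$\sqrt{v_j/T}\ge\tfrac18\sqrt{b\,\nu(B_j)/T}\ge\tfrac18\psi_W(\mu(B_j)).$$
We now choose $\ell_j\in(0,1]$ so that $M=\sum_j\ell_j\sqrt{v_j/T}$ satisfies
$$M\ge\frac\rho{16},\qquad u\sum_j\ell_j^2\,\mathbb E\big[\zeta_{1,j}\,\mathbb I[p_1\in W^+]\big]\le K'M. \tag{6}$$

- In part 1, take $\ell_j=\min\{1,\,b/(u\sqrt{Tv_j})\}$. Then $\ell_j\sqrt{v_j/T}=\min\{\sqrt{v_j/T},\,b/(Tu)\}\ge\psi_W(\mu(B_j))/8$. We have $\zeta=\omega^2$, and $p(1-p)\ge b/8$ on $W^+$. So the $j$-th term of the sum in (6), multiplied by $u$, is at most $8u\ell_j^2v_j/b\le8\ell_j\sqrt{v_j/T}$.
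- In part 2, take $\ell_j=1$. Since $\sum_j\zeta_{1,j}\le1$, it suffices to bound $u\,\nu(W^+)$. This equals $\sum_ju\,\nu(B_j)\le\sum_j\sqrt{b\,\nu(B_j)/T}\le8M$.
- In part 3, take $\ell_j=1$. Then $u\,\nu(W^+)\le K\rho\le16KM$.

By Lemma 7.2(3), predictions outside $W^+$ add at most $40\alpha\le2M$ to $\mathbb E[u\sum_j\ell_j^2N_j]$. This expectation is thus at most $(K'+2)M$. By Lemma 7.3 and Markov's inequality, with probability at least $c_0$ we have both
$$\sum_j\ell_j|X_j|\ge c_0M\qquad\text{and}\qquad u\sum_j\ell_j^2N_j\le(K'+2)M/c_0 .$$
On this event, the choice $\lambda_j=\epsilon\ell_j\operatorname{sign}(X_j)$ shows that $Y\ge\epsilon c_0M/2\ge c_1\rho$. Using (5),
$$c_0\le\Pr[Y\ge c_1\rho]\le\Pr[\mathsf{CAL}(S)>\alpha]+\frac{10\alpha}{c_1\rho}=\Pr[\mathsf{CAL}(S)>\alpha]+\frac{c_0}2 .$$
Therefore $\varepsilon_T(\mathsf{CAL},\nu)\ge c_0\alpha/2$. ∎

### 7.3 The rounding must depend on the task

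*Proof of Theorem 1.1(3).* Let $w=T^{-1/2}$ and $\alpha\le w/24$. Let $\tilde p$ be the post-processed prediction used at level $\alpha$.

The interval $[\frac1{4\kappa},1-\frac1{4\kappa}]$ has mass at least $1/2$, and every interval of length $w$ has mass at most $\kappa w$. So it contains $\Omega_\kappa(1/w)$ intervals $B_j$ of length $w$ and mass at least $w/4$, separated by gaps of length at least $w$.

Fix $p\in B_j$, and consider the tasks $U(a,y)=\frac12+\frac a2(y-x)$ with $a\in\{0,1\}$ and $x=p\pm w/3$. Completeness at the constant predictor $p$ gives
$$\Pr[|\tilde p-p|>w/3]\le12\alpha/w\le1/2 .$$
Let $\omega_j(p)$ be the probability that $\tilde p$ lies within $w/3$ of $B_j$. Then $\omega_j\ge1/2$ on $B_j$. Apply Lemma 7.3 with $\ell_j=1$. Here $v_j=\Omega_\kappa(w)$, so $M=\Omega_\kappa(\sqrt w)$. Hence, for some $c_\kappa>0$, with probability at least $2c_0$ we have $\sum_j|X_j|\ge c_\kappa\sqrt w$.

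Now use the task $U(a,y)=1-(a-y)^2$, in which the response plays $a=\tilde p$. Completeness gives $\mathbb E[(a-p)^2\mid p]\le\alpha$ for every $p$. Swap each action within $w/3$ of $B_j$ to $a+d$, where $d=\frac12c_\kappa\sqrt w\operatorname{sign}(X_j)$. For large $T$, the new action lies in $[0,1]$. The gain is
$$2d(y-a)-d^2\ge2d(y-p)-2d^2-(a-p)^2 .$$
With probability at least $2c_0$, the swap regret on $S$ is therefore at least $c_\kappa^2w/2-\alpha$. This exceeds $\alpha$ when $\alpha=\min\{1/24,\,c_\kappa^2/5\}\,w$. On that event $\mathsf{CAL}(S)>\alpha$, which proves the claim. ∎

## A Evaluating the Rate

By Cauchy–Schwarz, a witness with $n$ intervals and value $\rho$ satisfies
$$n\le\sqrt{u/\rho},\qquad\rho\le\frac n{Tu},\qquad\rho\le\sqrt{n\,\mu(W)/T}. \tag{7}$$

**Lemma A.1.** *We always have $\rho_T(\mu)\le T^{-1/2}$. If $0<\beta\le1/3$, $\mu([\beta,1-\beta])\ge\beta$ and $T\ge\beta^{-3}$, then $\rho_T(\mu)\ge\beta T^{-2/3}$.*

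*Proof.* The first two inequalities in (7) give $\rho^2\le1/(Tn)$.

For the lower bound, let $u=T^{-1/3}\le\beta$. Cover $[\beta,1-\beta]$ by at most $1/u$ subintervals of length $u$. One of them, $W$, has mass at least $\beta u\ge1/(T\beta)$. Taking $I_1=W$ gives a witness of value at least $\beta T^{-2/3}$. ∎

**Lemma A.2.** *The following hold for sufficiently large $T$.*

1. *If $\mu$ has density at most $\kappa$, then $\rho_T(\mu)=\Theta_\kappa(T^{-4/7})$, and an $O_\kappa(1)$-balanced witness attains this order.*
2. *If $\mu$ is uniform on $\{\frac13+\frac i{3N}:1\le i\le N\}$, then*
$$\rho_T(\mu)=\Theta\big(\max\{(NT)^{-1/2},\ \min\{N/T,\,T^{-4/7}\}\}\big),$$
*and an $O(1)$-balanced witness attains this order.*

*Proof.* Let $u_0=T^{-2/7}$. If $u\ge u_0$, then (7) gives $\rho^{3/2}\le T^{-6/7}$. If $u\le u_0$, it gives $\rho^{5/2}\le T^{-8/7}\mu(W)$. Hence $\rho_T(\mu)=O_\kappa(T^{-4/7})$ whenever all intervals of length $u_0$ have mass at most $\kappa u_0$.

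*Part 1.* It remains to construct the witness. Some window of length $u_0$ inside $[\frac1{4\kappa},1-\frac1{4\kappa}]$ has mass at least $u_0/2$. Cut it into $n=\lceil T^{1/7}\rceil$ equal intervals. Those of mass at least $u_0/(4n)$ have total mass at least $u_0/4$, so there are at least $n/(4\kappa)$ of them.

Each has $\psi_W=\Omega_\kappa(T^{-5/7})$, and their reciprocal lengths sum to at most $n^2/u_0=O(T^{4/7})$. They form a witness of value $\Omega_\kappa(T^{-4/7})$. It is balanced because $u_0\,\mu(W^+)\le3\kappa T^{-4/7}$.

*Part 2.* A window contains at most $3Nu+1$ atoms. Subadditivity of $\psi_W$ gives
$$\rho\le(3Nu+1)\psi_W(1/N)\le3N/T+(NT)^{-1/2}.$$
For $N\ge T^{2/7}$, the first paragraph also applies with $\kappa=4$. This proves the upper bound.

If $N\le T^{1/3}$, take a single interval $I_1=W$ of length $u=\sqrt{N/T}\le1/N$ around an atom. Both its value and $u\,\mu(W^+)$ are $\Theta((NT)^{-1/2})$.

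Otherwise let $N'=\min\{N,T^{3/7}\}$. Take $n=\lceil N'^{3/2}T^{-1/2}\rceil$ adjacent intervals of length $1/N'$ in $[1/3,2/3]$, so that $u=\Theta(\sqrt{N'/T})$. Each interval has mass $\Theta(1/N')$, and so the $\psi_W$-terms sum to $\Theta(N'/T)$. Since $N'\le T^{3/7}$, the second term of the value is $1/(nN')=\Omega(N'/T)$. Finally, $u\,\mu(W^+)=O(u^2)=O(N'/T)$. ∎

## B Proofs of the Concentration Lemmas

*Proof of Lemma 2.1.* Order the pairs $(p,y)$ first by $y$ and then by $p$, and generate them by the quantile transform. Each strip pulls back to an interval. It therefore suffices to treat intervals under the uniform distribution on $[0,1]$.

For part 1, apply Bernstein's inequality and a union bound to intervals with endpoints in $G_T$. Every other interval lies between two such intervals, possibly empty, whose lengths differ by at most $2/T$.

For part 2, let $\eta_0=\sqrt{\log(1/\delta)/T}$. We may assume $\eta_0\le1$. Let $k_0$ be the least integer with $2^{-k_0}\le\eta_0^2$. Apply Bernstein's inequality to each dyadic interval of length $2^{-k}$, for $k\le k_0$, with failure probability $\delta4^{-k-1}$. With probability at least $1-\delta$, all of them have deviation
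$$O\big((k+1)2^{-k/2}\eta_0\big)=O(2^{-2k/5}\eta_0).$$
Any interval $B$ splits into at most two dyadic intervals per level and two remainders, each contained in an interval of level $k_0$. Its deviation $\Delta$ therefore satisfies
$$\Delta\le C\big(\eta_0\mathcal D(B)^{2/5}+\eta_0^{9/5}\big)$$
for an absolute constant $C$. Part 2 follows from $\mathcal D(B)\le\min\{S(B),\mathcal D(B)\}+\Delta$ and Young's inequality, which gives $C\eta_0\Delta^{2/5}\le\Delta/2+O(\eta_0^{5/3})$.

For fixed $\theta$, the preimage of a strip under rounding is a strip. Both right-hand sides are concave in $(S(B),\mathcal D(B))$, so averaging over $\theta$ gives the claims for $S_m$ and $\mathcal D_m$. ∎

*Proof of Lemma 2.2.* Let $k$ be the largest power of two with $k\le\lambda^{-2}$, and let $\Lambda=\log(2+\lambda^2N/n)$. We may take the intervals of $F$ to be disjoint.

Let $F_0$ be the union of the aligned blocks of length $k$ contained in these intervals. The rest of $F$ splits into sets $F_i$, $i\ge1$, each consisting of at most $2n$ aligned blocks of length $k2^{-i}$. For every $i\ge0$, the set $F_i$ is determined by at most $4n$ boundary points among $1+2^iN/k$ positions. It thus has $\exp(O(n(i+\Lambda)))$ possible values.

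For a fixed set $F'$ and $\lambda'>0$, Hoeffding's lemma gives
$$\Pr\Big[\Big|\sum_{t\in F'}\xi_t\Big|>\lambda'|F'|+\frac z{\lambda'}\Big]\le2e^{-z}.$$
At level $i$, use $\lambda'=2^{i/2}\lambda$ and $z=Cn(i+\Lambda)$. For a large absolute constant $C$, the total failure probability is at most $e^{-n}$.

Level $0$ contributes at most $\lambda|F|+Cn\Lambda/\lambda$. For $i\ge1$ we have $|F_i|\le2n2^{-i}\lambda^{-2}$, so level $i$ contributes $O(2^{-i/2}n(i+\Lambda)/\lambda)$. Summing over $i$ completes the proof. ∎
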